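# On Infimum, Level Sets and Local Minima of the Solution Function in Interval Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear programs $\max\{c^Tx: Ax=b,\ x\ge 0\}$ whose $m\times n$ matrix and right-hand side vary independently in intervals, those for $b$ having positive length. We ask what can be read from the coordinate faces of the polyhedron of all feasible solutions. Feasibility of all subproblems is shown to be equivalent to solvability of a linear system modulo 2 built from these faces. If all subproblems have finite optima, the infimum of the optimal values is an explicit max–min of the minima of $c^Tx$ over the faces. The test and the formula take polynomial time for fixed $n-m$. If, in addition, feasibility survives a small enlargement of the right-hand side intervals, the faces give the Betti numbers modulo 2 of all lower level sets of the optimal value function. The descent algorithm of Mráz has at most $\binom nm$ strict stopping points, and this bound is asymptotically attained for fixed $n-m\ge1$.

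**Key words:** linear programming problem, interval coefficients, strong solvability, local minima, degree modulo 2.

## 0 Introduction

An interval linear programming (abbr. ILP) problem is a family of linear programming (abbr. LP) problems whose coefficients range independently over intervals. For $m$ equations in $n$ nonnegative variables, the feasible solutions of all members form a convex polyhedron $X$, and the greatest optimal value is found by maximizing over $X$. The least optimal value is NP-hard to compute (Rohn [16]), and it is co-NP-complete to decide whether all members are feasible, see [8]. The known exact descriptions, by Rohn [15] and Mráz [13], use $2^m$ extremal subproblems. The tractable case usually considered is basis stability, see e.g. Beeck [1] or Hladík and Hartman [7].

Mráz [13] proposed a descent through extremal subproblems and showed that it can stop too early. In the proof of his Theorem 13 he observed that a nondegenerate stopping point minimizes the objective function over a coordinate face of $X$. Every such face yields a number at the cost of one LP problem. Can the exact lower bound, and the way in which the local minima are joined together, be recovered from these numbers, without knowing which bases are ever optimal? We show that they can. As in [13], the right-hand side intervals must have positive length. No nondegeneracy of the problem is assumed.

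Several ideas used below have earlier sources. Local solutions of reverse convex programs were obtained from convex problems indexed by active sets by Ueing [19], see also Hillestad and Jacobsen [6]. The bound $\binom nm$ for nondegenerate local minima is implicit there and in [13]. Active sets were used to test feasibility under uncertainty by Grossmann and Floudas [4]. Complements of unions of convex sets were studied e.g. by Kovalev [10] and by Keller and Perles [9], and homological tests of covering by de Silva and Ghrist [3]. Our parity condition resembles the cocircuit equations for triangulations [2], and our labelling argument follows Sperner and Scarf [17]. To our knowledge, Theorems 1 and 2, the sharpness part of Theorem 3 and the resulting polynomial feasibility test are new.

Section 1 introduces the faces. Section 2 gives the feasibility criterion and, for strongly solvable problems, the formula for the lower bound. Section 3 describes the level sets under an additional feasibility margin. Stopping points are counted in Section 4. The last section contains an algorithm and comments on its complexity.

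## 1 Notations and Coordinate Faces

Let $[A]=[\underline A,\overline A]$ be an interval $m\times n$ matrix with center $A_c$ and radius $\Delta$, and let $[b]=[\underline b,\overline b]$ be an interval $m$-vector with center $b_c$ and radius $\delta$. Throughout the paper
$$\underline b<\overline b,\qquad m\ge 1,\qquad d=n-m\ge 0 .$$
By $e$ we denote the vector of ones, and $t^+=\max\{t,0\}$.

For $A\in[A]$ and $b\in[b]$, the *subproblem* $S(A,b)$ has the value
$$f(A,b)=\sup\{c^Tx: Ax=b,\ x\ge0\}$$
and the dual $\inf\{b^Ty:A^Ty\ge c\}$. The infimum and supremum of the *solution function* $f$ over $[A]\times[b]$ are $\underline f$ and $\overline f$. The ILP problem is *strongly feasible* if all subproblems are feasible, and *strongly solvable* if all have finite optima.

For $x\ge0$ the products $Ax$, $A\in[A]$, fill the box $[\underline Ax,\overline Ax]$. Hence the feasible solutions of all subproblems form the set (see [14])
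$$X=\{x\ge 0:\ \underline Ax\le\overline b,\ \overline Ax\ge\underline b\}, \tag{1}$$
and $\overline f=\sup\{c^Tx:x\in X\}$. Strong solvability is equivalent to strong feasibility together with finiteness of $\overline f$, see [15].

For $h\in\{-1,1\}^m$, the *extremal subproblem* $S_h$ has the data $A_h=A_c+\mathrm{diag}(h)\Delta$ and $b_h=b_c-\mathrm{diag}(h)\delta$. Put
$$\varphi(y)=A_c^Ty+\Delta^T|y|,\qquad \beta(y)=b_c^Ty-\delta^T|y| . \tag{2}$$
The components $\varphi_j$ are convex, $\beta$ is concave, and
$$A^Ty\le\varphi(y),\qquad b^Ty\ge\beta(y)\qquad (A\in[A],\ b\in[b]). \tag{3}$$
Equality holds in (3) for $(A_h,b_h)$ whenever $y_ih_i\ge0$ for all $i$. By the Farkas lemma, strong feasibility is therefore equivalent to
$$\varphi(y)\ge0\ \Longrightarrow\ \beta(y)\ge0. \tag{4}$$
For a strongly solvable problem we have ([13], Theorem 5)
$$\underline f=\min\{\beta(y):\varphi(y)\ge c\}. \tag{5}$$

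Let $J\subseteq\{1,\dots,n\}$. A vector is *supported on* $J$ if its other components vanish. We introduce the *coordinate face* and its value by
$$X_J=\{x\in X: x\text{ is supported on }J\},\qquad g(J)=\inf\{c^Tx:x\in X_J\},$$
with $g(J)=+\infty$ for an empty face. The value $g(J)$ does not increase when $J$ grows.

The set $J$ is called *pointed* if $Ax\ne0$ for all $A\in[A]$ and all nonzero $x\ge0$ supported on $J$. For $X_J\neq\emptyset$ this means that $X_J$ is bounded.

The set $J$ is called *attainable* if some $x\ge0$ supported on $J$ satisfies $\underline Ax<\overline b$ and $\overline Ax>\underline b$. Equivalently, such an $x$ solves $Ax=b$ for some $A\in[A]$ and some $b$ in the interior of $[b]$.

Subsets of pointed sets are pointed, and supersets of attainable sets are attainable. Each property is tested by one LP problem.

Finally, consider the open convex sets
$$D_j=\{y:\varphi_j(y)<c_j\},\qquad D_J=\bigcap_{j\in J}D_j\quad(D_\emptyset=\mathbb R^m).$$

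**Lemma 1** *Let $\overline f$ be finite. Then $D_J\ne\emptyset$ if and only if $J$ is pointed. In this case $\sup\{\beta(y):y\in D_J\}=g(J)$.*

**Proof.** Let $y\in D_J$, and suppose that $Ax=0$ for some $A\in[A]$ and a nonzero $x\ge0$ supported on $J$. Then $0=y^TAx\le\varphi(y)^Tx<c^Tx$. By (1), $x$ is a recession direction of $X$, which contradicts finiteness of $\overline f$.

Conversely, let $J\neq\emptyset$ be pointed. The convex hull of the interval columns with indices in $J$ is compact and does not contain $0$. Separation gives $y$ with $\varphi_j(y)<0$ for all $j\in J$, and a large multiple of $y$ lies in $D_J$.

If $y\in D_J$ and $x\in X_J$, then $Ax=b$ for some subproblem, and (3) gives $\beta(y)\le y^TAx\le c^Tx$. For the opposite inequality, consider the dual of the problem defining $g(J)$:
$$\sup\{\underline b^Tu-\overline b^Tv:\ (\overline A^Tu-\underline A^Tv)_j\le c_j\ (j\in J),\ u,v\ge0\}.$$
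The positive and negative parts of a point of $D_J$ are feasible for it, so its value is $g(J)$. For any feasible pair, the vector $y=u-v$ satisfies $\varphi_j(y)\le c_j$ for $j\in J$ and $\beta(y)\ge\underline b^Tu-\overline b^Tv$. By convexity, $y$ is a limit of points of $D_J$. This completes the proof. □

## 2 Odd Covers and the Exact Lower Bound

Fix a *reference subproblem* $S(A^0,b^0)$ such that $b^0$ lies in the interior of $[b]$ and is not a linear combination of fewer than $m$ columns of $A^0$. Such a vector exists for every $A^0\in[A]$ because $\underline b<\overline b$. Let $\mathcal F$ be the family of its feasible bases, i.e. of $m$-sets $B$ supporting a nonnegative solution of $A^0x=b^0$.

A family $\mathcal C$ of pointed attainable $m$-sets will be called an *odd cover* if

(i) every attainable $(m-1)$-set is contained in an even number of members of $\mathcal C$,

(ii) the number $|\mathcal C\cap\mathcal F|$ is odd.

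These conditions form a linear system modulo 2 which does not involve $c$.

We shall use the degree modulo 2. Let $\Gamma$ be a finite family of $m$-simplices of a simplicial complex. Its boundary is the union of the $(m-1)$-faces which lie in an odd number of members. Let $F$ be a continuous map from the union of $\Gamma$ to $\mathbb R^m$ with no zero on the boundary. The *degree* of $F$ is the image of $\Gamma$ in $H_m(\mathbb R^m,\mathbb R^m\setminus\{0\};\mathbb Z_2)=\mathbb Z_2$. It has the following standard properties, see [5], [18].

- It is unchanged by a homotopy with no zero on the boundary.
- A map of degree 1 has a zero.
- If $F$ is affine on each simplex and has no zero on any $(m-1)$-face, its degree is the parity of the number of simplices containing a zero.
- The map $y\mapsto-y$ on a triangulated cube centered at $0$ has degree 1.

**Lemma 2** *Let $\mathcal C$ be an odd cover. Then every subproblem has a feasible solution supported on a member of $\mathcal C$.*

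**Proof.** In the standard simplex with coordinates $z_0,\dots,z_n$, let $\Gamma$ consist of the faces $B\cup\{0\}$, $B\in\mathcal C$. By (i), its boundary consists of the faces $B\in\mathcal C$ and of faces $R\cup\{0\}$ with $R$ not attainable. For $A\in[A]$ and $b$ in the interior of $[b]$ put
$$F_{A,b}(z)=A(z_1,\dots,z_n)^T-z_0b .$$
Let $z$ be a zero in the face $B\cup\{0\}$. As $B$ is pointed, we have $z_0>0$, and $x=(z_1,\dots,z_n)^T/z_0$ solves $Ax=b$. Thus $F_{A,b}$ has no zero on the boundary. Moving the data along a segment, we see that $F_{A,b}$ and $F_{A^0,b^0}$ have the same degree.

By the choice of $b^0$, the latter map has no zero on any $(m-1)$-face. It has a zero in $B\cup\{0\}$ exactly when $B\in\mathcal F$, so its degree is 1 by (ii). Hence $F_{A,b}$ has a zero, and the assertion holds for interior $b$. It extends to all $b\in[b]$ because, for fixed $A$, the union of the cones generated by the column sets $B\in\mathcal C$ is closed. □

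The proof also shows that the notion of an odd cover does not depend on the reference subproblem. The main step is the converse.

**Lemma 3** *Let the ILP problem be strongly solvable and let $\tau<\underline f$ be real. Then there is an odd cover whose members satisfy $g(B)\ge\tau$.*

**Proof.** For each attainable set $J$ choose $x^J\ge0$ supported on $J$, a matrix $A^J\in[A]$ and an interior point $b^J$ of $[b]$ with $A^Jx^J=b^J$. If $g(J)<\tau$, choose them so that $c^Tx^J<\tau$. This is possible, as a point of $X_J$ can be moved slightly towards a point satisfying the strict inequalities.

Take $\varepsilon>0$ such that $[\underline b+\varepsilon e,\overline b-\varepsilon e]$ contains $b^0$ and all $b^J$. Put
$$\varphi_0(y)=-\beta(y)-\varepsilon\|y\|_1,\qquad c_0=-\tau .$$
Then $\varphi_0(y)$ is the maximum of $-b^Ty$ over this smaller box. Consequently,
$$-y^Tb^0\le\varphi_0(y),\qquad -\varphi_0(y)\le y^Tb^J\le\sum_{j\in J}x_j^J\varphi_j(y). \tag{6}$$

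*The labelling.* Let $\mu(y)=\min\{\varphi_j(y)-c_j: j=0,\dots,n\}$. By (5) and $\tau<\underline f$, we have $\mu(y)<0$ for all $y$. By (4), $\min\{\varphi_j(y):j=0,\dots,n\}<0$ for $y\ne0$. The functions $\varphi_j$ are continuous and positively homogeneous, so $\mu(y)\to-\infty$ as $\|y\|\to\infty$.

Choose a cube $K$ centered at $0$ such that $\mu\le-1-\max_{0\le j\le n}|c_j|$ on its boundary $\partial K$. Choose $\eta\in(0,1)$ with $\mu\le-\eta$ on $K$. Triangulate $K$ so finely that each $\varphi_j$ varies by less than $\eta$ on each simplex. Label each vertex $v$ by an index $\ell(v)$ at which the minimum $\mu(v)$ is attained. If $j$ is a label of a simplex $\sigma$ and $y\in\sigma$, then
$$\varphi_j(y)<c_j,\qquad\text{and also}\quad \varphi_j(y)<0\ \text{ if }\sigma\subseteq\partial K. \tag{7}$$

Let $J$ be the set of nonzero labels of $\sigma$. We obtain three facts.

(a) $J$ is pointed. This follows from (7) and Lemma 1.

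(b) If $0$ is a label of $\sigma$ and $J$ is attainable, then $g(J)\ge\tau$. Indeed, (6) and (7) give $\tau<-\varphi_0(y)\le c^Tx^J$, which excludes $g(J)<\tau$ by the choice of $x^J$.

(c) If $0$ is a label of $\sigma$ and $\sigma\subseteq\partial K$, then $J$ is not attainable. Otherwise (6) and (7) would give $0<-\varphi_0(y)\le0$.

Let $\mathcal C$ consist of the attainable $m$-sets $B$ for which an odd number of $m$-simplices have the label set $B\cup\{0\}$. By (a) and (b), its members are pointed and satisfy $g(B)\ge\tau$.

*Condition (i).* Let $R$ be an attainable $(m-1)$-set. Count the pairs formed by an $m$-simplex and one of its facets with the label set $R\cup\{0\}$. By (c), each such facet lies in two $m$-simplices, so the number of pairs is even. An $m$-simplex occurs in one pair if its label set is $B\cup\{0\}$ for an $m$-set $B\supset R$. Otherwise it occurs in two pairs or in none. All sets $B\supset R$ are attainable, and (i) follows.

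*Condition (ii).* Let $G:K\to\mathbb R^m$ be affine on each simplex, where $G(v)$ is the $\ell(v)$-th column of $A^0$ if $\ell(v)\ne0$, and $G(v)=-b^0$ otherwise. By (3), (6) and (7), we have $y^TG(y)<0$ on $\partial K$. The linear homotopy from $G$ to $y\mapsto-y$ has therefore no zero on $\partial K$, and $G$ has degree 1.

Suppose that $G$ has a zero in the relative interior of a simplex $\sigma$. By (a), the label $0$ occurs on $\sigma$. Hence $b^0$ is a nonnegative combination of the columns given by the other labels. By the choice of $b^0$, $\sigma$ is an $m$-simplex with a label set $B\cup\{0\}$, $B\in\mathcal F$. Conversely, every such simplex contains a zero. Their number is thus odd. Since the members of $\mathcal F$ are attainable, (ii) holds. □

**Theorem 1** *An ILP problem is strongly feasible if and only if it has an odd cover. If it is strongly solvable, then*
$$\underline f=\max_{\mathcal C}\ \min_{B\in\mathcal C}\ g(B), \tag{8}$$
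*where $\mathcal C$ runs through all odd covers.*

**Proof.** An odd cover implies strong feasibility by Lemma 2. A strongly feasible problem is strongly solvable for $c=0$, and Lemma 3 with $\tau=-1$ gives an odd cover.

By Lemma 2, $f(A,b)\ge\min_{B\in\mathcal C}g(B)$ for every subproblem and every odd cover. By Lemma 3, the right-hand side of (8) is at least $\tau$ for every $\tau<\underline f$. □

**Remark.** If the problem is basis stable with a basis $B$ in the sense of [13], then $\{B\}$ is an odd cover, and it is known that $\underline f=g(B)$. Theorem 1 shows that the role of a stable basis is played in general by an odd cover. The definition of a cover mentions neither optimality nor dual solutions. □

**Example 1**

Consider the data of Example 2 in [13]:
$$\underline A=\begin{pmatrix}4&2&2\\4&6&8\end{pmatrix},\quad \overline A=\begin{pmatrix}8&2.5&6\\4.5&10&12\end{pmatrix},\quad \underline b=\begin{pmatrix}20\\36\end{pmatrix},\quad \overline b=\begin{pmatrix}28\\44\end{pmatrix},$$
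with $c=(1,1,3)^T$. All sets are pointed, and the only attainable singleton is $\{3\}$. The center subproblem can serve as the reference, with $\mathcal F=\{\{1,2\},\{1,3\}\}$. The odd covers are $\{\{1,2\}\}$ and $\{\{1,3\},\{2,3\}\}$. Hence
$$\underline f=\max\Big\{\tfrac{112}{25},\ \min\big\{\tfrac{106}{13},\tfrac{67}{8}\big\}\Big\}=\tfrac{106}{13}.$$

If the entries $2.5$ and $4.5$ are raised to $4$ and $6$, we get Example 1 of [13]. All singletons become attainable, and $\mathcal F$ is unchanged. The only nonempty family satisfying (i) consists of all three pairs, and it violates (ii). So this problem is not strongly feasible. □

## 3 Level Sets of the Solution Function

Formula (8) tells when the set
$$U_\tau=\{(A,b)\in[A]\times[b]: f(A,b)\le\tau\}$$
first becomes nonempty. We now follow this set for all real $\tau$.

A strongly solvable problem is said to have a *margin* if it remains strongly feasible when $[b]$ is replaced by $[\underline b-\varepsilon e,\overline b+\varepsilon e]$ for some $\varepsilon>0$. By (4) and compactness of the unit sphere, this is equivalent to
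$$y\ne0,\ \varphi(y)\ge0\ \Longrightarrow\ \beta(y)>0. \tag{9}$$
Every strongly solvable problem acquires a margin after an arbitrarily small shrinking of $[b]$.

Homology is taken with coefficients in $\mathbb Z_2$. We use three classical results.

- *The Vietoris–Begle theorem* ([18], Chapter 6). A continuous surjection between compact triangulable sets whose fibres are contractible preserves all Betti numbers.
- *Alexander duality* ([18], Chapter 6). For a compact triangulable set $Q\subset\mathbb R^m$ we have $\dim H_k(Q)=\dim\widetilde H_{m-k-1}(\mathbb R^m\setminus Q)$.
- *The nerve theorem* ([5], Corollary 4G.3). A finite union of open convex sets is homotopy equivalent to the complex of those subfamilies which have a common point.

For a given $\tau$, let $\mathcal M_q$ be the family of pointed $q$-sets $J$ with $g(J)\le\tau$. Let $r_q$ be the rank modulo 2 of the matrix of inclusions between $\mathcal M_{q-1}$ and $\mathcal M_q$. The rank is zero if either family is empty.

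**Theorem 2** *Let the ILP problem be strongly solvable with a margin. Then for every real $\tau$ and $k=0,\dots,m$ we have*
$$\dim H_k(U_\tau)=|\mathcal M_{m-k}|-r_{m-k}-r_{m-k+1}. \tag{10}$$
*In particular, $U_\tau$ has $|\mathcal M_m|-r_m-r_{m+1}\le\binom nm$ connected components.*

**Proof.** The set
$$Q_\tau=\{y:\varphi(y)\ge c,\ \beta(y)\le\tau\}$$
is closed. It is bounded, since a limit of normalized points of an unbounded sequence would violate (9). By (3), the set
$$E=\{(A,b,y): A\in[A],\ b\in[b],\ A^Ty\ge c,\ b^Ty\le\tau\}$$
projects onto $Q_\tau$, and so it is compact. By LP duality it also projects onto $U_\tau$. Both projections have convex fibres. All three sets are compact and semialgebraic, hence triangulable. Therefore
$$\dim H_k(U_\tau)=\dim H_k(Q_\tau). \tag{11}$$

The complement of $Q_\tau$ is the union of the open convex sets $D_1,\dots,D_n$ and $D_0=\{y:\beta(y)>\tau\}$. If $\mathcal N$ is their nerve, the number (11) equals $\dim\widetilde H_{m-k-1}(\mathcal N)$. By Lemma 1, the faces of $\mathcal N$, including the empty one, are the pointed sets $J$ and the sets $J\cup\{0\}$ with $J$ pointed and $g(J)>\tau$.

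In the augmented chain complex of $\mathcal N$, the faces $J$ and $J\cup\{0\}$ with $g(J)>\tau$ span a subcomplex. This subcomplex is either zero or the augmented complex of a cone with apex $0$, so it is acyclic. Passing to the quotient therefore preserves homology. In degree $q-1$ the quotient has the basis $\mathcal M_q$, and its boundary maps are the inclusion matrices. Its homology in this degree has dimension $|\mathcal M_q|-r_q-r_{q+1}$. Taking $q=m-k$ gives (10). □

Thus the Betti numbers can change only at the levels $g(J)$. Both the levels and the changes are obtained from LP problems on faces of $X$.

**Example 2**

In the first problem of Example 1 the faces $X_{\{1\}}$ and $X_{\{2\}}$ are empty. They stay empty when $[b]$ is slightly enlarged, so $\{\{1,2\}\}$ stays an odd cover and the problem has a margin. Further, $g(\{1,2,3\})=112/25$ and $g(\{3\})=10$. By (10), the set $U_\tau$ has one component for $106/13\le\tau<67/8$, two for $67/8\le\tau<10$, and one for $\tau\ge10$. Hence a continuous change of the data from one of the two stopping points found in [13] to the other must reach the optimal value $10$, and it need not exceed this value. □

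## 4 Number of Terminal Subproblems

The algorithm INF1 of [13] stops at $S_h$ when a dual optimal solution satisfies $y_ih_i\ge0$ for all $i$. We count its strict stopping points. An extremal subproblem $S_h$ is called *terminal* if its dual has a unique optimal solution $y$ and $y_ih_i>0$ for all $i$.

**Lemma 4** *A strongly solvable ILP problem has at most $\binom nm$ terminal subproblems. Each of them is a local minimizer of $f$.*

**Proof.** Let $S_h$ be terminal. Uniqueness of $y$ implies that $A_h$ has rank $m$. So there is an optimal basis $B$ with a basic solution $x^h$ and the dual solution $y$. For $x\in X_B$ we have
$$c^Tx=y^TA_hx=b_h^Ty+\sum_i y_i(A_hx-b_h)_i .$$
By (1), $h_i(A_hx-b_h)_i\ge0$ for all $i$. Hence $x^h$ is the only minimizer of $c^Tx$ on $X_B$. As $\underline b<\overline b$, no $x\ge0$ satisfies both $(\overline Ax)_i=\underline b_i$ and $(\underline Ax)_i=\overline b_i$. Thus $B$ determines $x^h$, and $x^h$ determines $h$. This gives the bound.

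Suppose that $(A^k,b^k)\to(A_h,b_h)$ with $f(A^k,b^k)<f(A_h,b_h)$, and let $y^k$ be dual optimal solutions. If they were unbounded, we would get $u\ne0$ with $A_h^Tu\ge0$ and $b_h^Tu\le0$, contrary to uniqueness of $y$. Every limit point is dual optimal for $S_h$, so $y^k\to y$. For large $k$ the vector $y^k$ has the signs $h$. Then (3) gives $A_h^Ty^k\ge c$ and $b_h^Ty^k<f(A_h,b_h)$, a contradiction. □

**Lemma 5** *Let $1\le d\le q\le N$ and $m=N+d\binom qd+1$. There is a strongly solvable ILP problem with a margin, with $m$ rows and $m+d$ columns, which has at least*
$$\binom qd\lfloor N/q\rfloor^d \tag{12}$$
*terminal subproblems. One of its level sets has at least as many components.*

**Proof.** We describe the problem in the form (5). Divide $\{1,\dots,N\}$ into $q$ groups of size at least $\lfloor N/q\rfloor$. For $v\in\mathbb R^N$ write $\lambda=v+e/2$, and let $\Lambda_p$ be the sum of $\lambda_j$ over the $p$-th group. For each set of groups $Z=\{p_1<\dots<p_d\}$ and each $l=1,\dots,d$, introduce a variable $u_{Z,l}$ and the affine function
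$$a_{Z,l}(\lambda)=\Lambda_{p_l}-2\Big(d-\sum_{p\in Z}\Lambda_p\Big).$$
With one more variable $s$, the vector $y=(v,u,s)$ has $m$ components. We impose the $m+d$ constraints
$$\lambda\ge0,\qquad e^T\lambda\le d,\qquad u_{Z,l}\le a_{Z,l}(\lambda)\ \ (\text{all }Z,l),\qquad s\le\sum_Zu_{Z,l}^+\ \ (l=1,\dots,d). \tag{13}$$
We set $\beta(y)=W(0)-W(y)$, where
$$W(y)=\sum_{i=1}^m y_i^++s+\sum_{Z,l}\big(u_{Z,l}-a_{Z,l}(\lambda)\big).$$
Since $t^+=(t+|t|)/2$, the constraints can be written as $\varphi(y)\ge c$, and $\varphi,\beta$ have the form (2) with $\Delta\ge0$ and $\delta=e/2$. This defines the ILP problem.

The homogeneous system $\varphi(y)\ge0$ gives $v=0$, $u\le0$ and $s\le0$. Then $\beta(y)=-s-e^Tu$, so (9) holds. The only uncertain matrix entries are the coefficients in $[0,1]$ of $u_{Z,l}$ in the last $d$ constraints. Hence the point with $\lambda=0$, $u_{Z,l}=a_{Z,l}(0)$ and a sufficiently negative $s$ is dual feasible for every $A\in[A]$. The problem is therefore strongly solvable with a margin.

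Choose a set $Z$, and a set $T$ consisting of one index from each group in $Z$. Define $y^*$ by taking for $\lambda$ the indicator vector of $T$, putting $u_{Z',l}=a_{Z',l}(\lambda)$ for all $Z',l$, and $s=1$. Then $u_{Z,l}=1$, and $u_{Z',l}\le-1$ for $Z'\ne Z$. Thus $y^*$ satisfies (13) and has no zero component. Let $h$ be its sign vector.

For any solution $y$ of (13) with the signs $h$ we have
$$W(y)=2s+\Big(\sum_{j\in T}\lambda_j-\frac d2\Big)+\sum_l u_{Z,l}+\sum_{Z',l}\big(u_{Z',l}-a_{Z',l}(\lambda)\big).$$
Moreover, $s\le u_{Z,l}\le\Lambda_{p_l}$ for each $l$, and $\sum_l\Lambda_{p_l}\le d$. The four terms are therefore at most $2$, $d/2$, $d$ and $0$, and $y^*$ attains all four bounds. Equality in the first forces $s=1$ and $\Lambda_{p_l}=1$ for each $l$. Equality in the second forces $\lambda$ to vanish outside $T$, and equality in the last determines $u$. So $y^*$ is the only such point with $W\ge2+3d/2$. It is thus an isolated point of $Q_\tau$ for $\tau=W(0)-2-3d/2$.

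By (3), the set $\{y:A_h^Ty\ge c,\ b_h^Ty\le\tau\}$ is a convex subset of $Q_\tau$ containing $y^*$. Hence it equals $\{y^*\}$, and $S_h$ is terminal. Different sets $T$ give different vectors $h$, and the number of these sets is at least (12). The level $\tau$ does not depend on $T$, so the last assertion follows from (11). □

**Theorem 3** *Let $d\ge1$ be fixed, $n=m+d$ and $m\to\infty$. The greatest number of terminal subproblems of a strongly solvable ILP problem is*
$$(1-o(1))\binom nm .$$
*The same holds for the greatest number of components of a level set $U_\tau$ of a strongly solvable problem with a margin.*

**Proof.** The upper bounds are given by Lemma 4 and Theorem 2. Fix $q$ and use Lemma 5 with $N=m-1-d\binom qd$. Since $\binom nm\sim m^d/d!$, the ratio of (12) to $\binom nm$ tends to $d!\binom qd/q^d$. This number tends to 1 as $q\to\infty$. □

**Remark.** For $d\ge2$ the uncertainty of the matrix is essential here. If $\Delta=0$, terminal subproblems give distinct vertices of the single polyhedron $\{y:A^Ty\ge c\}$. By the upper bound theorem [11], [12], there are at most
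$$\binom{\lfloor m/2\rfloor+d}{d}+\binom{\lceil m/2\rceil+d-1}{d}=(2^{1-d}+o(1))\binom nm$$
of them. With an interval matrix, almost every $m$-set of columns can be an optimal basis at a local minimum. □

## 5 Algorithm and Computational Comments

Theorem 1 replaces the passage through $2^m$ extremal subproblems, made by the algorithm INF2 of [13], by Gaussian elimination modulo 2.

**Algorithm INF3**

0. Compute $\overline f$ by maximizing over (1). Choose a reference subproblem and list $\mathcal F$.
1. List the attainable $(m-1)$-sets. List the pointed attainable $m$-sets $B_1,B_2,\dots$ so that $g(B_1)\ge g(B_2)\ge\cdots$.
2. For each $B_k$ form a zero-one vector $w^k$. It has one component for each attainable $(m-1)$-set $R$, equal to 1 exactly when $R\subset B_k$, and a last component, equal to 1 exactly when $B_k\in\mathcal F$.
3. Find the least $k$ such that $(0,\dots,0,1)^T$ is a linear combination of $w^1,\dots,w^k$ modulo 2. If there is none, report that the problem is not strongly feasible, set $\underline f:=-\infty$ and STOP.
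4. Report strong feasibility. If $\overline f$ is finite, report strong solvability and set $\underline f:=g(B_k)$.

**Theorem 4** *For rational data with $\underline b<\overline b$, the algorithm INF3 decides strong feasibility and strong solvability, and it computes $\underline f$ for a strongly solvable problem. Its running time is polynomial in the input length and in $\binom{n+1}{m}\le(n+1)^{d+1}$.*

**Proof.** The combinations in step 3 are exactly the odd covers contained in $\{B_1,\dots,B_k\}$. Correctness thus follows from Theorem 1. There are $\binom{n+1}m$ sets of size $m$ or $m-1$, and each needs a bounded number of LP problems. Step 3 is Gaussian elimination.

It remains to find the reference subproblem. Take $A^0=A_c$ and $P=\binom n{m-1}$. The vector $b^0$ must avoid at most $P$ proper subspaces. As $\delta>0$, each of them contains at most $m$ points of the curve
$$\underline b+2(\delta_1t,\delta_2t^2,\dots,\delta_mt^m)^T,\qquad 0<t<1 .$$
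So one of the values $t=i/(mP+2)$, $i=1,\dots,mP+1$, is suitable. □

**Remark.** The assumption $\underline b<\overline b$ cannot be omitted from Theorem 4 unless P = NP. Otherwise we could append equations $0=0$ until $d=0$, and so decide strong feasibility in general.

For $\overline f=+\infty$ the algorithm does not compute $\underline f$, but it still decides whether $\underline f\ge\tau$. It suffices to test strong feasibility after adding a variable $x_{n+1}\ge0$ and the interval equation $c^Tx-x_{n+1}=[\tau-1,\tau]$. This does not change $d$. □

We finally show that the exponent must grow linearly with $d$ under the strong exponential time hypothesis (abbr. SETH). Given $d$ lists of $N$ zero-one vectors of length $L\le N$, the *orthogonal vectors problem* asks whether one vector can be chosen from each list so that their componentwise product is zero. Under SETH it has no $O(N^{d-\varepsilon})$ algorithm for any fixed $d\ge2$ and $\varepsilon>0$, see [20].

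**Theorem 5** *Assume SETH, and fix $d\ge3$ and $\varepsilon\in(0,1)$. No algorithm computes $\underline f$ in time $O(n^{d-\varepsilon})$ for all strongly solvable problems with $n-m=d$, even if $\Delta=0$ and the entries of $A,\underline b,\overline b,c$ are integers of absolute value at most $d$.*

**Proof.** Introduce a variable $\lambda^l_j$ for the $j$-th vector of the $l$-th list. Let $P_{il}$ and $O_{il}$ be the sums of $\lambda^l_j$ over those vectors of this list whose $i$-th component is 1 and 0, respectively. For $i\le L$ and $k\le d$ introduce a variable $u_{ik}$ and put $a_{ik}=O_{ik}+\sum_{l<k}(P_{il}-1)$. Take $y=(\lambda,u)$ with the dual constraints
$$\lambda\ge0,\qquad \sum_j\lambda_j^l\le1\ \ (l=1,\dots,d),\qquad u_{ik}\le a_{ik}.$$
Let the components of $[b]$ be $[0,1]$ for the variables $\lambda$ and $[-1,0]$ for the variables $u$. Then $m=d(N+L)$ and $n=m+d$, and the data are written in time $O(N^2)$.

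The dual constraints are feasible and (4) holds, so the problem is strongly solvable. By (5), $-\underline f$ is the maximum of the convex function $\sum_{i,k}a_{ik}^+$ over a product of $d$ simplices. It is attained at a vertex, i.e. at a choice of at most one vector from each list.

At a vertex, $a_{ik}^+=1$ if $O_{ik}=1$ and $P_{il}=1$ for all $l<k$, and $a_{ik}^+=0$ otherwise. For each $i$ the value 1 occurs for at most one $k$. If the sum equals $L$, then every component vanishes in some chosen vector, and any completion of the choice has zero product. Conversely, a complete choice with zero product gives the sum $L$. Hence $\underline f=-L$ exactly when the orthogonal vectors problem has a solution. □
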